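# Two Hidden Neurons or Polynomially Many: The Hardness of Compressing Piecewise-Linear Networks on Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a network be made without changing any of its decisions? We consider Boolean inputs, require agreement on every input, and count neurons. The supplied network has integer weights written in binary.

It is $\Sigma_2^P$-hard to distinguish two cases. In the first, two hidden neurons suffice. In the second, every equivalent network needs more than $\Lambda^c$ neurons, where $\Lambda$ is the encoded length and $c>0$ is a constant. The lower bound allows any depth, skip connections, arbitrary real weights, and piecewise-affine activations with up to $\Lambda^c$ pieces. The reduction is deterministic and uses no unproved assumption.

For threshold networks, equivalence to a network of at most $k$ neurons is therefore $\Sigma_2^P$-complete for every fixed $k\ge2$. For threshold and ReLU networks, no polynomial-time algorithm with a SAT oracle approximates the minimum within $\Lambda^c/2$, unless $\Sigma_2^P=\mathsf P^{\mathsf{NP}}$. The same gap holds for the number of linear inequalities needed to describe the solutions of a 0/1 program.

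## 1. Introduction

Suppose a controller permits an operation only when each of $r$ pairs of Boolean sensors agrees. A direct implementation tests two inequalities per pair. Every sensor affects the decision, so none can be deleted. Yet the controller is much larger than necessary. All pairs agree exactly when
$$\sum_{j=1}^{r}2^j(a_j-y_j)=0,$$
and two hidden neurons can test that equation.

Now require instead that no pair has both sensors on: $a_j+y_j\le1$ for every $j$. For two pairs, the rejected inputs $1100$ and $0011$ have the same midpoint as the accepted inputs $1010$ and $0101$. No valid inequality excludes both rejected inputs. Describing this controller therefore takes $r$ inequalities.

Our hard instances contain only these two kinds of rule: one equation and a list of exclusions on disjoint pairs.

**Keeping the right inputs does not settle how much model is needed.** Simas (2026) classifies the cost of proving that inputs are unnecessary. On a full Boolean product there is one least sufficient input set, and the budget question is coNP-complete. When a circuit restricts the admitted states, several sufficient sets can compete, and the question becomes $\Sigma_2^P$-complete (Theorems 6.6 and 6.7 there). That paper's fifth open problem asks how large a model must be, once a task, a representation, and checking resources are fixed. We study this question for the exact reproduction of a frozen network.

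**One equation brings missing combinations back.** Our networks must agree on the full product. However, a single equation can define a restricted domain, on which the same response may be recoverable in many ways. The weights of a small network choose among those ways, and the choice must work at every admitted state.

**The difficulty is to exclude every other design.** A replacement network need not resemble the supplied one. One real weighted sum can encode its entire input, and later layers can decode parts of that sum. We show that making a few well-chosen inputs random limits this power. Those inputs mask every change that lies in the kernel of a small integer matrix. We then find a change in that kernel which reverses the required decision.

**Reading route.** Sections 2 and 3 give the model and the main theorem. Section 4 proves three tools. Section 5 gives the construction, and Section 6 proves the lower bound. Section 7 derives the classifications. All completeness claims use deterministic polynomial-time many-one reductions.

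## 2. What Compression Must Preserve

The replacement may change the architecture, weights, and activations. Only the response on Boolean inputs is fixed.

**Definition 2.1 (Network).** A *network* on $\{0,1\}^n$ is a sequence of neurons. Each neuron applies an activation to a real affine combination of the inputs and earlier neurons. An activation has *$p$ pieces* if $\mathbb R$ is partitioned into $p$ intervals on each of which it is affine. Discontinuities are allowed. The last neuron has activation $\mathbf 1[t\ge0]$ and gives the response. The *size* is the number of neurons, including the last. Networks are *equivalent* if their responses agree on $\{0,1\}^n$.

A *threshold network* uses $\mathbf 1[t\ge0]$ throughout. A *ReLU network* uses $t_+=\max(t,0)$ at every neuron except the last. A network has *one hidden layer* if the last neuron reads only the other neurons, and those read only inputs.

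Supplied networks have integer weights in binary. The lower bound places no restriction on the weights of a replacement.

**Definition 2.2 (Slab).** A Boolean function is a *slab* if it equals $\mathbf 1[\,|U|\le\nu\,]$ for an affine form $U$ and a number $\nu\ge0$.

**Lemma 2.3 (Slabs Have Small Networks).** A slab has threshold and ReLU networks with one hidden layer of two neurons. With skip connections, it has threshold and ReLU networks of size two.

*Proof.* For one hidden layer, conjoin the two inequalities, or test $U_++(-U)_+\le\nu$. For size two with ReLU, test $2U_+-U\le\nu$. For size two with thresholds, put $h=\mathbf 1[U\ge-\nu]$ and test $U+B(1-h)\le\nu$, where $B>\nu+\max|U|$. ∎

## 3. What Must Be Proved Before Shrinking a Network

### 3.1 Choosing Weights and Checking States

We reduce from the $\Sigma_2^P$-complete problem of deciding a Boolean sentence $\Psi=\exists z\,\forall u\,\varphi(z,u)$ (Stockmeyer 1976).

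**Theorem 3.1 (Two Hidden Neurons or Polynomially Many).** There are a constant $c>0$ and a polynomial-time algorithm with the following property. Given $\Psi$, it outputs a system of integer linear inequalities in Boolean variables. It also outputs a threshold network and a ReLU network, each with one hidden layer, that compute the indicator $f$ of the solution set. Let $\Lambda\ge|\Psi|$ be the total output length.

1. If $\Psi$ is true, then $f$ is a slab.
2. If $\Psi$ is false, then no network with at most $\Lambda^c$ neurons and at most $\Lambda^c$ pieces per activation computes $f$.

The table lists the consequences proved in Section 7. All rows concern exact equivalence on Boolean inputs.

| Question | Model | Complexity |
|---|---|---|
| Does one neuron suffice? | Threshold network | In coNP |
| Do $k$ neurons suffice, for fixed $k\ge2$? | Threshold network | $\Sigma_2^P$-complete |
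| Do $k$ neurons suffice, for fixed $k\ge2$? | ReLU network | $\Sigma_2^P$-hard |
| Do $k$ inequalities suffice, for fixed $k\ge2$? | 0/1 linear system | $\Sigma_2^P$-complete |
| Is the minimum at most $2$, or above $\Lambda^c$? | Threshold or ReLU network | $\Sigma_2^P$-hard |

### 3.2 Relation to Existing Complexity Results

Blum and Rivest (1992) prove that fitting a network with two hidden neurons to listed examples is NP-complete. Khot and Saket (2011) prove hardness of learning an intersection of two halfspaces by any function of a constant number of halfspaces. Here the target is itself a network. The hardness is at the second level of the hierarchy, and the replacement may have polynomially many neurons at any depth.

Lee (2026) proves NP-hardness of minimizing neurons in ReLU networks with two hidden layers on real inputs. Myrisiotis (2026) obtains $\Sigma_2^P$-completeness for synthesis problems whose parameters come from a supplied multiset. Adolfi, Vilas, and Wareham (2025) study the selection of subnetworks. Those problems restrict the depth, the parameters, or the components of the replacement. Theorem 3.1 restricts none of them.

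Chvátal and Hammer (1977) study how few inequalities can describe a set of Boolean points and prove NP-hardness. Hegedüs and Megiddo (1996) prove coNP-hardness of related separability questions for DNF formulas.

Logic minimization is $\Sigma_2^P$-complete for DNF (Umans 2001) and for formulas (Buchfuhrer and Umans 2011 under Turing reductions; Jaakkola 2026 under many-one reductions). Aaronson (2006) asks about circuits, and the recent preprint arXiv:2612.43017 takes up that question. Neurons have unbounded fan-in, so their number can be far below the number of relevant inputs. This leaves room for a polynomial gap without a superlinear circuit lower bound.

Encoding the existential assignment by a list-decodable family of sets follows Umans (1999) and Ta-Shma, Umans, and Zuckerman (2007). Section 4.1 uses maximal dissociated sets, as in inverse Littlewood–Offord theory (Tao and Vu 2009). It also uses maximum-volume bases, known as barycentric spanners (Awerbuch and Kleinberg 2008). Li, Nguyen, and Woodruff (2014) reduce a different computational model, turnstile streaming, to linear sketches.

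## 4. Three Tools

### 4.1 A Few Inputs Reduce Real Weights to a Small Sketch

Let $(W_v)_{v\in X}$ be a finite family of vectors in $\mathbb R^S$. A *signed sum* over $Q\subseteq X$ is a vector $\sum_{v\in Q}\varepsilon_vW_v$ whose coefficients lie in $\{-1,0,1\}$ and are not all zero. We use two standard facts.

**(F1)** Every finite subset of $\mathbb R^S$ has at most $S$ members that express all its members with coefficients in $[-1,1]$.

To see this, choose from the set a basis of its span with maximum absolute determinant, and apply Cramer's rule.

**(F2)** Let $C\subseteq\mathbb R^S$ be symmetric and contain zero. Suppose every $t$-element subset of $Q$ has a signed sum in $C$. Then there are $B\subseteq Q$ with $|B|<t$ and a map $\phi:Q\to\{-1,0,1\}^B$ such that
$$W_v-\sum_{b\in B}\phi_b(v)W_b\in C\qquad(v\in Q).$$

Indeed, take an inclusion-maximal $B$ with no signed sum in $C$. The claim is immediate for $v\in B$. For any other $v$, some signed sum over $B\cup\{v\}$ lies in $C$, and it must involve $v$.

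Fix an integer $T\ge1$. Call $\lambda\in\mathbb R^S$ *quiet on $Q$* if every $T$-element subset of $Q$ has a signed sum $y$ with $|\lambda\cdot y|\le1$. If $\lambda$ is not quiet on $Q$, then some $T$ members of $Q$ have $2^T$ subset sums whose values under $\lambda$ are pairwise more than one apart.

The next lemma finds one small set and one small integer matrix that serve all directions $\lambda$ at once.

**Lemma 4.1 (One Sketch Controls Every Quiet Direction).** Suppose $2^g>(2g+1)^{ST}$. There are a set $N\subseteq X$ with $|N|\le Sg$ and a map $\Phi:X\to\{-1,0,1\}^g$ with the following property. If $\delta\in\mathbb Z^X$ satisfies $\sum_v\delta_v\Phi(v)=0$ and $\lambda$ is quiet on $N$, then
$$\Bigl|\lambda\cdot\sum_v\delta_vW_v\Bigr|\le gS^2\|\delta\|_1 .$$

*Proof.* We first show that every $g$-element set $Q\subseteq X$ has a signed sum $y_Q$ such that
$$|\lambda\cdot y_Q|\le gS\quad\text{for every }\lambda\text{ quiet on }Q. \tag{1}$$

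Suppose not. For each nonzero $\varepsilon\in\{-1,0,1\}^Q$, let $y_\varepsilon$ be its signed sum. Choose $\lambda_\varepsilon$ quiet on $Q$ with $|\lambda_\varepsilon\cdot y_\varepsilon|>gS$. Apply (F1) to this finite set of directions, obtaining at most $S$ members $\mu_j$.

For each $j$, apply (F2) with $t=T$ and $C=\{y:|\mu_j\cdot y|\le1\}$. This gives a map $\phi^j$ with fewer than $T$ coordinates. Assign to each $A\subseteq Q$ the list of sums $\sum_{v\in A}\phi^j(v)$, one for each $j$. There are at most $(2g+1)^{ST}<2^g$ such lists, so two distinct subsets receive the same list.

Let $\varepsilon$ be the difference of their indicators. The parts described by $\phi^j$ cancel, and at most $g$ remainders are left. Hence $|\mu_j\cdot y_\varepsilon|\le g$ for every $j$. By (F1), $|\lambda_\varepsilon\cdot y_\varepsilon|\le gS$. This contradiction proves (1).

Now apply (F1) to the vectors $y_Q$, and let $N$ be the union of the sets $Q$ it selects. Then $|N|\le Sg$. A direction quiet on $N$ is quiet on each selected set. Consequently every $y_Q$ lies in
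$$C=\{y:\ |\lambda\cdot y|\le gS^2\text{ for every }\lambda\text{ quiet on }N\}.$$
Apply (F2) to $X$ with this $C$ and $t=g$, and pad the resulting map with zeros to obtain $\Phi$. If $\sum_v\delta_v\Phi(v)=0$, then $\sum_v\delta_vW_v=\sum_v\delta_vr_v$ with every $r_v\in C$. The bound follows. ∎

### 4.2 Small Integer Vectors Have Many Equal Sums

The sunflower lemma of Erdős and Rado (1960) states that any family of more than $\ell!\,(S-1)^\ell$ distinct $\ell$-element sets contains $S$ sets whose pairwise intersections all coincide.

**Lemma 4.2 (Disjoint Sets with Equal Sums).** Let $S\ge2$ and $2^\ell>(2\ell B+1)^D$. Any indexed family of at least $2S\ell^2$ vectors in $\{-B,\ldots,B\}^D$ has $S$ disjoint nonempty subfamilies with the same sum and the same size, at most $\ell$.

*Proof.* There are at least $(2S\ell)^\ell$ subfamilies of size $\ell$ and fewer than $2^\ell$ possible sums. More than $(S\ell)^\ell$ subfamilies therefore share a sum. Choose a sunflower of $S$ of them and remove the common intersection. ∎

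### 4.3 A Small Set Contains Few Encoded Assignments

We use the expanders of Guruswami, Umans, and Vadhan (2009, Theorem 1.3), with their parameters $\alpha=1$ and $\varepsilon=1/2$. For $2\le J\le2^d$, they give a bipartite graph with left side $\{0,1\}^d$, left degree $\Delta=O((d\log J)^2)$, and at most $\Delta^2J^2$ right vertices. Every left set $Z$ with $|Z|\le J$ has at least $\Delta|Z|/2$ neighbors. Neighbors are computable in time polynomial in $d$.

**Lemma 4.3 (Listing the Contained Assignments).** Let $1\le K\le2^d/4$. There are a set $\mathcal B$ of size $\operatorname{poly}(d,K)$ and sets $A_z\subseteq\mathcal B$, for $z\in\{0,1\}^d$, of size $O(d^3\log^2(4K))$, with the following property. If $P\subseteq\mathcal B$ and $|P|\le K$, then fewer than $4K$ strings satisfy $A_z\subseteq P$. They can be listed in time $\operatorname{poly}(d,K)$.

*Proof.* Take $J=4K$, and write $\Gamma(\cdot)$ for the neighbor set. Let $\mathcal B$ consist of $d$ copies of the right side, and put
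$$A_z=\bigcup_{j=1}^d\ \{j\}\times\Gamma(z_1\cdots z_j0^{d-j}).$$
For each $j$, fewer than $4K$ prefixes of length $j$ have their $j$th part inside $P$. Otherwise $4K$ left vertices would have at most $K$ neighbors. Extend the surviving prefixes one bit at a time. ∎

## 5. One Equation Restores the Choice

Fix $\Psi=\exists z\,\forall u\,\varphi(z,u)$. Add unused existential variables so that their number $d$ is at least the original $|\Psi|$ and exceeds a sufficiently large absolute constant. Set $S=d^4$ and
$$T=S^2,\quad g=S^4,\quad \nu=S^5,\quad \ell=S^{10},\quad \tau=S^{13},\quad K=S^{22}.$$
Apply Lemma 4.3. For large $d$, we have $4K\le2^d$ and $|A_z|<S$. Call the elements of $\mathcal B$ *buckets*.

An input will contain a *state* and a *declaration*. The declaration names the state bit that determines the response. It also says which other bits must copy that bit or its complement.

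### 5.1 States and Declarations

The set $V$ of state bits consists of:

- $3\nu$ *hubs* $y_h$;
- $S^{22}$ *terminals* $x_v$ in each bucket;
- two *connectors* $c^+_{hv}$ and $c^-_{hv}$ for every hub $h$ and terminal $v$.

For each $h$ and $v$ there are four *links*:
$$(y_h,\ c^+_{hv}),\qquad(c^+_{hv},\ x_v),\qquad(y_h,\ c^-_{hv}),\qquad(c^-_{hv},\ 1-x_v).$$

**Definition 5.1 (Admissible Declaration).** A *declaration* specifies:

- one selected hub $h^*$;
- a mode $\le$, $=$, or $\ge$ for each link;
- a status *positive*, *negative*, *off*, or *free* for each terminal;
- a set $P$ of buckets and a list of $4K$ assignments to $u$.

Put $\varepsilon_v=1$ for positive terminals, $\varepsilon_v=-1$ for negative terminals, and $\varepsilon_v=0$ otherwise. For a bucket $\beta$, put $s_\beta=\sum_{v\in\beta}\varepsilon_v$. The declaration is *admissible* if:

- **(A1)** For positive $v$, both links at $c^+_{h^*v}$ have mode $=$. For negative $v$, both links at $c^-_{h^*v}$ have mode $=$.
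- **(A2)** At most $\nu$ terminals are free, and $|P|\le K$.
- **(A3)** If $\beta\in P$, then $s_\beta=0$. Otherwise $s_\beta$ is within $S\ell$ of either $\tau$ or $(1-S)\tau$.
- **(A4)** For every $z$ with $A_z\subseteq P$, some listed $u$ makes $\varphi(z,u)$ false.

A state $\xi\in\{0,1\}^V$ *conforms* to the declaration if every link obeys its mode and every off terminal is zero.

By Lemma 4.3, admissibility is decidable in time polynomial in $S$.

Write $\sigma=y_{h^*}$, and let $b_v$ indicate that $v$ is negative. For a state conforming to an admissible declaration, (A1) gives
$$x_v-b_v=\sigma\varepsilon_v\qquad\text{for every terminal that is not free.} \tag{2}$$

### 5.2 Checking the Domain with One Equation

The network has three kinds of input bit: state bits, control bits, and check bits.

The *control bits* encode the declaration. They include the bits $b_v$, indicators $\mathrm{off}_v$, and indicators $a_h=\mathbf 1[h=h^*]$. They also include the gate values of a NAND circuit of size $\operatorname{poly}(S)$ that tests correct encoding and admissibility. For a gate $\gamma=\mathrm{NAND}(\alpha,\alpha')$, add one more control bit $r$ and impose
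$$\alpha+\alpha'+2\gamma-r=2.$$
This has a Boolean solution $r$ exactly when the gate value is correct. Also require the circuit's output to equal one.

The *check bits* enforce conformity. Encode the modes $=$, $\ge$, and $\le$ of a link $(\alpha,\alpha')$ by control bits $(o,o')=(0,0)$, $(0,1)$, and $(1,0)$, respectively. Give each link two check bits $t,t'$ and each terminal one check bit $t_v$. Impose
$$t=\alpha-\alpha'+o,\qquad t'=\alpha'-\alpha+o',\qquad t_v=1-\mathrm{off}_v-x_v. \tag{3}$$
These values are all Boolean exactly when the state conforms.

Write all the equations as $L_j=0$. Each $L_j$ takes integer values in $[-3,3]$ on Boolean inputs. Hence
$$L=\sum_j4^jL_j$$
vanishes exactly when every $L_j$ does. The solutions of $L=0$ thus correspond to admissible declarations with conforming states.

Define $f=1$ exactly when
$$L\ge0,\qquad L\le0,\qquad a_h+y_h\le1\ \text{ for every hub }h. \tag{4}$$
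On $L=0$, this gives $f=1-\sigma$. The conjunction (4) is a threshold network with one hidden layer. A ReLU network with one hidden layer tests
$$L_++(-L)_++\sum_h(a_h+y_h-1)_+\le0.$$
All three descriptions are constructed in time polynomial in $S$.

### 5.3 A True Sentence Gives a Slab

A successful assignment cannot have all its buckets in $P$. The buckets outside $P$ may contribute with either sign, but they are too few to cancel.

**Proposition 5.2 (One Weighted Sum Recovers the Response).** If $\Psi$ is true, then $f$ is a slab.

*Proof.* Choose $z$ with $\forall u\,\varphi(z,u)$, and put
$$Y=\sum_{\beta\in A_z}\sum_{v\in\beta}(x_v-b_v),\qquad U=(|V|+\nu+1)L+Y.$$
If $L\ne0$, then $|U|>\nu$ and $f=0$.

Suppose $L=0$. By (2) and (A2),
$$U=\sigma\sum_{\beta\in A_z}s_\beta+e,\qquad 0\le e\le\nu.$$
If $\sigma=0$, then $|U|\le\nu$ and $f=1$.

Suppose $\sigma=1$, so $f=0$. By (A4), the number $j$ of buckets in $A_z\setminus P$ satisfies $1\le j<S$. By (A3), $\sum_{\beta\in A_z}s_\beta$ is within $S^2\ell$ of $(j-Sj')\tau$ for some integer $j'$. The integer $j-Sj'$ is nonzero, so
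$$|U|\ge\tau-S^2\ell-\nu>\nu.$$
Thus $f=\mathbf 1[\,|U|\le\nu\,]$ on every input. ∎

## 6. A False Sentence Defeats Every Small Network

Assume that $\Psi$ is false. Every $z$ now has a counterexample, so (A4) can be met for every $P$ with $|P|\le K$.

Fix any network with at most $S$ neurons and at most $S$ pieces per activation. We construct one admissible declaration and two conforming states. The states will have different values of $\sigma$ and receive the same response.

### 6.1 The Declaration Cannot Change the Linear Forms

An admissible declaration and a conforming state determine a complete input. The declaration can change the comparisons made by the network. However, all of them use the same $S$ linear forms in the state.

**Lemma 6.1 (Fixed Forms, Boundedly Many Tests).** There is a matrix $W\in\mathbb R^{S\times V}$, independent of the declaration, with the following property. For each admissible declaration, there are fewer than $S^S$ tests $(\lambda,\theta)\in\mathbb R^S\times\mathbb R$ such that the signs of $\lambda\cdot W\xi-\theta$ determine the response on conforming states $\xi$. Signs take values in $\{-,0,+\}$.

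*Proof.* The control bits depend only on the declaration. By (3), each check bit is affine in $\xi$, and its linear part does not depend on the declaration. The direct contribution of the inputs to neuron $j$ is therefore $(W\xi)_j$ plus a term depending only on the declaration. Add zero rows if there are fewer than $S$ neurons.

Fix the declaration and choose an activation piece for each neuron before $j$. There are at most $S^{j-1}$ choices. For each choice, the argument of neuron $j$ is an affine function of $W\xi$. Comparing it with at most $S-1$ interval endpoints determines the piece used at $j$.

The total number of tests is at most $\sum_{j=1}^S S^{j-1}(S-1)<S^S$. By induction, their signs determine the piece used at every neuron. The piece used at the last neuron determines the response. ∎

### 6.2 Reserve a Few Bits for Noise

Write $W_v$ for the columns of $W$. For large $S$, we have $2^g>(2g+1)^{ST}$.

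Apply Lemma 4.1 to the connectors, obtaining $N_1$. Apply it again to the hubs and terminals that are not linked to any connector in $N_1$, obtaining $N_2$. Each set has size at most $Sg=\nu$. Put the two sketches in separate coordinates. This gives vectors $\Phi(\cdot)\in\{-1,0,1\}^{2g}$ for every bit covered by either application.

Call a hub or terminal *reserved* if it belongs to $N_2$ or is linked to a connector in $N_1$. At most $2\nu$ hubs and $2\nu$ terminals are reserved. Choose a pool $H$ of $\nu$ unreserved hubs.

### 6.3 Find a Change That the Sketch Misses

We choose terminal signs first and hub signs second. To let the second choice leave the first intact, each terminal carries information about every hub in the pool:
$$\psi(v)=\Bigl(\Phi(x_v),\ \bigl(\Phi(c^+_{hv})-\Phi(c^-_{hv})\bigr)_{h\in H}\Bigr).$$
This is defined for each unreserved terminal. Its dimension is $D=2g(\nu+1)\le4S^9$, and its entries lie in $[-2,2]$.

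**Lemma 6.2 (Terminal Signs Cancel).** There are a set $P$ of at most $K$ buckets and values $\varepsilon_v\in\{-1,0,1\}$ that satisfy (A3), vanish on reserved terminals, and obey $\sum_v\varepsilon_v\psi(v)=0$.

*Proof.* For large $S$, the hypothesis $2^\ell>(2\ell B+1)^D$ of Lemma 4.2 holds for every $B\le S^{14}$. Put each bucket containing a reserved terminal into $P$.

*Within a bucket.* In each remaining bucket $\beta$, we build $S$ disjoint sets of terminals, called *units*. Start with empty units. Apply Lemma 4.2 to the vectors $\psi(v)$ of the unused terminals, and add one resulting subfamily to each unit. Repeat until the common size of the units first reaches $\tau$.

Every application is possible because
$$S(\tau+\ell)+2S\ell^2\le S^{22}.$$
The finished units have a common size in $[\tau,\tau+\ell)$ and a common sum $p_\beta$. The entries of $p_\beta$ have absolute value at most $2(\tau+\ell)\le S^{14}$.

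*Across buckets.* Apply Lemma 4.2 to the vectors $p_\beta$. It returns $S$ disjoint sets of buckets with the same sum. In each bucket of the first $S-1$ sets, give sign $+1$ to the terminals of one unit. In each bucket of the last set, give sign $-1$ to the terminals of $S-1$ units.

The contributions to $\sum_v\varepsilon_v\psi(v)$ cancel. Each affected $s_\beta$ is within $S\ell$ of $\tau$ or $(1-S)\tau$.

Repeat on the unused buckets until fewer than $2S\ell^2$ remain. Put those into $P$, and give all unassigned terminals the value zero. Then $|P|\le2\nu+2S^{21}\le K$. ∎

For $h\in H$, now put
$$q_h=2\Phi(y_h)+\sum_{v:\,\varepsilon_v\ne0}\bigl(\Phi(c^+_{hv})+\Phi(c^-_{hv})\bigr).$$
These vectors have $2g$ integer coordinates, each of magnitude $\operatorname{poly}(S)$. Their subset sums take $2^{O(S^4\log S)}$ values, whereas $H$ has $2^{S^5}$ subsets. Two subsets therefore have the same sum.

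Their difference gives a nonzero $\eta\in\{-1,0,1\}^H$ with $\sum_h\eta_hq_h=0$. Negating $\eta$ if needed, choose $h^*$ with $\eta_{h^*}=1$. Set $\eta_h=0$ outside $H$.

Define $\delta\in\{-1,0,1\}^V$ by $\delta(y_h)=\eta_h$, $\delta(x_v)=\varepsilon_v$, and
$$\delta(c^\pm_{hv})=\begin{cases}(\eta_h\pm\varepsilon_v)/2,&\eta_h\ne0\text{ and }\varepsilon_v\ne0,\\0,&\text{otherwise.}\end{cases}$$
This vector vanishes on $N_1$ and on every reserved bit. Collecting terms gives
$$2\sum_{i:\,\delta_i\ne0}\delta_i\Phi(i)
=\sum_h\eta_hq_h+2\sum_v\varepsilon_v\Phi(x_v)
+\sum_{h:\,\eta_h\ne0}\sum_v\varepsilon_v\bigl(\Phi(c^+_{hv})-\Phi(c^-_{hv})\bigr).$$
The first sum is zero by the choice of $\eta$. The others are zero by Lemma 6.2.

The two sketches occupy separate coordinates, so each vanishes on its own part of $\delta$. Lemma 4.1 now gives
$$|\lambda\cdot W\delta|\le R:=gS^2|V|\qquad\text{whenever }\lambda\text{ is quiet on both }N_1\text{ and }N_2. \tag{5}$$

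### 6.4 One Declaration Admits Every Noise Value

Give the bits in $N_1\cup N_2$ independent uniform values. For $\sigma\in\{0,1\}$, define a state $\xi^\sigma$ as follows:

- bits in $N_1\cup N_2$ take their random values, the same in both states;
- bits with $\delta_i=1$ take the value $\sigma$;
- bits with $\delta_i=-1$ take the value $1-\sigma$;
- all other bits are zero.

Then $\xi^1-\xi^0=\delta$, and $y_{h^*}=\sigma$ in $\xi^\sigma$.

The network reads the declaration, so the declaration must be fixed before the noise is drawn.

**Lemma 6.3 (The Declaration Does Not Depend on the Noise).** There is one admissible declaration, selecting $h^*$, to which both $\xi^0$ and $\xi^1$ conform for every noise value.

*Proof.* Declare a terminal positive or negative according to its nonzero $\varepsilon_v$. Declare the terminals in $N_2$ free and all remaining terminals off. Use the set $P$ from Lemma 6.2.

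Every link contains exactly one connector. Choose its mode according to three cases.

1. *The connector has $\delta\ne0$.* It equals its hub in both states. It also equals $x_v$ if it is $c^+_{hv}$, and $1-x_v$ if it is $c^-_{hv}$. Give both links mode $=$.
2. *The connector lies in $N_1$.* Its hub and terminal are reserved and lie outside $N_2$, so both are always zero. The other end of each link is therefore constant. Require the connector to be at least a constant zero, or at most a constant one, as appropriate.
3. *Neither case applies.* The connector is always zero. Require it to be at most the other end of each link.

Both states obey these modes for every noise value, and all off terminals are zero.

Since $\eta_{h^*}=1$, the first case gives (A1). The bound on $|N_2|$ and Lemma 6.2 give (A2) and (A3). Fewer than $4K$ strings have $A_z\subseteq P$. Each has a counterexample because $\Psi$ is false. Listing those counterexamples gives (A4). ∎

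### 6.5 The Noise Masks Every Test

**Proposition 6.4 (Every Small Network Makes an Error).** If $\Psi$ is false, then no network with at most $S$ neurons and at most $S$ pieces per activation computes $f$.

*Proof.* Fix the declaration from Lemma 6.3, and take its tests from Lemma 6.1. These tests do not depend on the noise.

A test with $\lambda\cdot W\delta=0$ has the same sign at both states. For any other test, multiply $(\lambda,\theta)$ by a positive number so that $|\lambda\cdot W\delta|=R+1$. Its signs at the two states can differ only if
$$|\lambda\cdot W\xi^0-\theta|\le R+1. \tag{6}$$

By (5), $\lambda$ is not quiet on at least one of $N_1$ and $N_2$. Hence some $T$ noise bits have subset sums that are pairwise more than one apart under $\lambda$. Condition on all other noise bits. At most $2R+3$ of the $2^T$ remaining assignments satisfy (6).

The probability that any test separates the states is therefore at most
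$$S^S(2R+3)\,2^{-S^2}.$$
Since $R=\operatorname{poly}(S)$, this is below one for large $S$.

For some noise value, the network thus gives the same response at $\xi^0$ and $\xi^1$. Both complete inputs satisfy $L=0$, so $f$ takes the values $1$ and $0$ on them. One response is wrong. ∎

*Proof of Theorem 3.1.* Section 5 constructs the three descriptions in polynomial time. Their total length satisfies $S\le\Lambda\le S^{C}$ for an absolute constant $C$. Take $c=1/C$ and apply Propositions 5.2 and 6.4. ∎

## 7. The Resulting Classifications

For threshold networks, the jump to the second level occurs at the second neuron.

**Corollary 7.1 (A Fixed Neuron Budget Is Already Hard).** Consider exact equivalence on Boolean inputs, and fix $k\ge2$.

1. Deciding whether a threshold network has an equivalent threshold network of size at most $k$ is $\Sigma_2^P$-complete. This also holds when $k$ is part of the input. For size one, the problem is in coNP.
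2. The corresponding size-$k$ problem for ReLU networks is $\Sigma_2^P$-hard.
3. Deciding whether the Boolean solutions of an integer linear system can be described by at most $k$ inequalities in the same variables is $\Sigma_2^P$-complete. Distinguishing at most two inequalities from more than $\Lambda^c-1$ is $\Sigma_2^P$-hard.

*Proof.* Pad $\Psi$ so that $\Lambda^c\ge k+1$. A slab has size two by Lemma 2.3 and is defined by two inequalities. Any system of $j$ inequalities gives a threshold network of size $j+1$. Theorem 3.1 therefore gives every hardness claim.

A threshold function of $m$ Boolean arguments has integer weights with $O(m\log m)$ bits each (Muroga, Toda, and Takasu 1961). For membership in (1) and (3), guess the replacement with such weights and check all inputs universally. When $k$ is supplied, we may assume it is below the size of the given network.

For size one, each Boolean input imposes a linear condition on the $n+1$ unknown coefficients. If these conditions are inconsistent, Helly's theorem gives an inconsistent subfamily of at most $n+2$ conditions. Linear programming checks this certificate. ∎

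A SAT oracle can check a proposed replacement. The next corollary shows that, unless the hierarchy collapses, it does not suffice to find even a rough approximation to the smallest one.

**Corollary 7.2 (A SAT Oracle Does Not Give a Compressor).** For threshold or ReLU networks on Boolean inputs, approximating the minimum equivalent size within a factor $\Lambda^c/2$ is $\Sigma_2^P$-hard.

Moreover, suppose a polynomial-time algorithm with an NP oracle returns an equivalent threshold or ReLU network of size at most $\Lambda^c$ whenever its input computes a slab. Then $\Sigma_2^P=\mathsf P^{\mathsf{NP}}$.

*Proof.* The two cases of Theorem 3.1 have minimum size at most two and greater than $\Lambda^c$, respectively. This remains true if $\Lambda$ counts only the supplied network.

For the second claim, run the algorithm on the constructed network for its stated time bound. Check the size of its output, and use the oracle to check equivalence. Both checks succeed exactly when $\Psi$ is true. ∎

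## 8. Verification Scope

The proofs have not been machine-checked. Theorem 3.1 imports the sunflower lemma and the stated expander construction. The corollaries also use the completeness of $\exists\forall$-SAT, the weight bound for threshold functions, and Helly's theorem.

The results concern exact agreement on Boolean inputs, piecewise-affine activations, and neuron counts. The supplied networks and the slabs use weights with polynomially many bits, whose magnitudes can be exponential. The exponent $c$ is small and has not been optimized.

## 9. Open Problems

Three questions remain.

First, how large can the gap be? The proof gives a small power of the input length. We do not know whether two neurons are $\Sigma_2^P$-hard to distinguish from $n^{1-\epsilon}$ neurons on $n$ inputs.

Second, does the lower bound extend to smooth activations or multiplication gates? Lemma 6.1 produces linear tests. Other activations produce curved decision boundaries, which Lemma 4.1 does not control.

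Third, what is the exact complexity for ReLU networks with a supplied budget and real weights? We prove hardness, but have no polynomial bound on the description length of an optimal replacement.

## 10. Conclusion

On a Boolean product, the necessary inputs form one canonical set, and auditing its size lies in coNP. The number of necessary neurons behaves differently. One equation defines a restricted domain, and the weights of a replacement can choose how to recover the response on it.

That choice makes it $\Sigma_2^P$-hard to tell a function computed by two hidden neurons from one that needs polynomially many piecewise-linear neurons at any depth.
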